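# The Price of Near-optimal Per-Action Regret in Sleeping Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the trade-off between per-action regret and ordering regret in adversarial sleeping bandits. Consider $K$ arms, $T$ rounds and at most $A$ active arms per round, with $A$ fixed. Up to logarithmic factors, the two minimax rates are $\sqrt T$ and $\sqrt{KT}$. For $T\ge K^{A-1}$ and $\sqrt T\le P\le\sqrt{KT}$, we prove that the smallest ordering regret compatible with per-action regret $P$ against oblivious adversaries is
$$\sqrt{KT}\,\big(\sqrt{KT}/P\big)^{1-2/A},$$
up to logarithmic factors in both regrets. One algorithm can therefore attain both minimax rates when $A=2$, and none can when $A\ge3$. In particular, every algorithm with the $O(\sqrt{TA\ln K})$ per-action guarantee of Nguyen and Mehta (2024) has ordering regret $\tilde\Omega(K^{1-1/A}\sqrt T)$, and this exponent is optimal. The lower bound hides a noisy parity among the active arms. The upper bound comes from an algorithm that tests orderings on random subsets of arms. Against non-oblivious adversaries, the frontier becomes $\min\{T,KT/P\}$ for every fixed $A\ge2$.

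## 1 INTRODUCTION

In a multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and sees only the loss of that arm. Many applications offer just a few of the arms at any moment. An online store, for instance, may have a large catalogue but only a handful of products that match a given request. *Sleeping bandits* (Kleinberg et al., 2010) model this by restricting the learner in round $t$ to an active set $\mathbb A_t$, which we take to have at most $A$ arms.

Two benchmarks are standard. *Per-action regret* (Blum and Mansour, 2007) compares the learner with each arm on the rounds where that arm is active. *Ordering regret* (Kleinberg et al., 2010) compares it with a ranking of the arms that always pulls its highest active arm. EXP4 (Auer et al., 2002) with one expert per ranking has ordering regret $O(\sqrt{AKT\ln K})$. Nguyen and Mehta (2024) showed that per-action regret needs no polynomial dependence on $K$: their algorithm SB-EXP3 achieves $O(\sqrt{TA\ln K})$. Gaillard et al. (2023) observed that neither benchmark controls the other in general. They gave one algorithm that handles both for i.i.d. losses, with larger powers of $K$.

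We ask how far the guarantee of Nguyen and Mehta can be strengthened to cover orderings as well. Their algorithm for sleeping experts, SE-EXP4, suggests a first answer. For fixed $A$, running it over both arms and orderings with a suitable prior gives per-action regret $\tilde O(P)$ and ordering regret $\tilde O(KT/P)$. At $P=\sqrt T$, the latter is $\sqrt K$ times the minimax rate. We show that exactly a factor $K^{1/A}$ of this loss can be removed.

The question is also an instance of model selection, where two extremes are known. Following Lattimore (2015), Marinov and Zimmert (2021) showed that the regrets against a small and a large policy class can be inversely proportional. Their tight bounds use either a non-oblivious adversary, or a proper learner and a purpose-built policy class. At the other extreme, switching regret involves essentially no trade-off against oblivious adversaries (Zhang, 2026; see also Qian and Wei, 2026). Sleeping bandits move from the second extreme towards the first as $A$ grows.

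### Overview of Main Results and Techniques

Define
$$F_A(P)=\sqrt{KT}\,\big(\sqrt{KT}/P\big)^{1-2/A}.$$

**Table 1:** Simultaneous bounds for fixed $A$, $T\ge K^{A-1}$ and $\sqrt T\le P\le\sqrt{KT}$, without logarithmic factors.

| Result | Adversary | Per-action | Ordering |
|---|---|---|---|
| SB-EXP3 (Nguyen and Mehta, 2024) | any | $\sqrt T$ | – |
| EXP4 over orderings (Kleinberg et al., 2010) | any | – | $\sqrt{KT}$ |
| Upper bound (Theorem 4) | oblivious | $P$ | $F_A(P)$ |
| Lower bound (Corollary 8) | oblivious | $P$ | $F_A(P)$ |
| Matching bounds (Corollary 3, Theorem 11) | non-oblivious | $P$ | $\min\{T,KT/P\}$ |

The results are arranged as follows, with full proofs in the appendix.

- Section 3 proves the upper bounds. From Zhang (2026) we take the idea of running tests beside a conservative learner and letting their measured gains pay for a larger learning rate. What is new is the choice of tests, which are restricted to random products of sets of arms, and a separate account for each frequently active arm.
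- Section 4 proves the lower bound for all learners. It reduces to detecting a noisy parity with adaptive queries. We analyze that problem with a martingale recursion of the kind used for the Fourier growth of decision trees by Girish et al. (2021).
- Section 5 adapts an adversary of Marinov and Zimmert (2021) to show that the upper bound needs obliviousness.

## 2 PRELIMINARIES

The learner knows integers $2\le A\le K\le T$. In round $t$, the adversary reveals a non-empty set $\mathbb A_t\subseteq[K]$ of at most $A$ arms and fixes hidden losses $\ell_{i,t}\in[0,1]$. The learner pulls $i_t\in\mathbb A_t$ and sees $\ell_{i_t,t}$. An oblivious adversary fixes all sets and losses in advance. A non-oblivious one may react to earlier pulls.

For an arm $a$ and an ordering $\sigma$ of $[K]$, let
$$R(a)=\sum_{t:\,a\in\mathbb A_t}(\ell_{i_t,t}-\ell_{a,t}),\qquad R(\sigma)=\sum_{t=1}^T(\ell_{i_t,t}-\ell_{\sigma(\mathbb A_t),t}),$$
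where $\sigma(S)$ is the first element of $S$ under $\sigma$. A learner has a *$(P,V)$-guarantee* against a class of adversaries if
$$\max_a\mathbb E[R(a)]\le P\quad\text{and}\quad\max_\sigma\mathbb E[R(\sigma)]\le V$$
for every adversary in the class. By averaging, a guarantee also holds for randomized adversaries.

**Notations.** The symbols $\tilde O,\tilde\Omega$ and $\lesssim$ hide factors $C(\ln T)^C$, where $C$ depends only on $A$. A *box* is a product $W=W_1\times\dots\times W_r\subseteq[K]^r$, possibly empty, and its *width* is $\max_i|W_i|$.

**Remark 1.** Every guarantee against oblivious adversaries has $P=\Omega(\sqrt T)$ and $V=\Omega(\sqrt{KT})$. To see this, take $n$ disjoint pairs of arms and activate each pair for $h=\lfloor T/n\rfloor$ rounds, with independent fair-coin losses. Leftover rounds have one active arm. On each pair, the learner's expected loss is $h/2$, while that of the better arm in hindsight is $h/2-\Omega(\sqrt h)$. One ordering selects the better arm of every pair. The two claims follow from $n=1$ and $n=\lfloor K/2\rfloor$.

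## 3 SIMULTANEOUS REGRET UPPER BOUNDS

### 3.1 SE-EXP4 with a Prior

Our building block is a variant of SE-EXP4 with learning rate $\eta>0$ and a prior $\pi$ on finitely many experts. It may be called in any subset of the rounds. In a call, at least one expert is awake, and each awake expert $u$ names an arm $u_t\in\mathbb A_t$. The calls, awake sets, advice and losses may all depend on the past.

The weights start at $w_u=\pi_u$. In a call, the algorithm draws an awake expert in proportion to its weight and pulls the arm that it names. Let $p_{i,t}$ be the resulting probability of arm $i$. With the implicit-exploration estimates of Neu (2015),
$$\tilde\ell_{i,t}=\frac{\ell_{i,t}\mathbf 1\{i_t=i\}}{p_{i,t}+\eta},\qquad\bar\ell_t=\sum_{i\in\mathbb A_t}p_{i,t}\tilde\ell_{i,t},$$
the weight of each awake expert $u$ is multiplied by $\exp(\eta(\bar\ell_t-\tilde\ell_{u_t,t})-\eta^2A)$. The term $-\eta^2A$ is a standard second-order correction. It makes each expert pay only for the calls in which it is awake.

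**Lemma 2.** *With probability at least $1-\delta$, every expert $u$ satisfies*
$$\sum_{t:\,u\text{ awake}}(\ell_{i_t,t}-\ell_{u_t,t})\le\frac3\eta\ln\frac3{\delta\pi_u}+3\eta An_u,$$
*where the sum is over the $n_u$ calls in which $u$ is awake.*

The *arm expert* $a$ is awake when $a$ is active and names $a$. The *ordering expert* $\sigma$ is always awake and names $\sigma(\mathbb A_t)$. Let $\mathrm{Full}(\eta)$ be the instance that spreads half of the prior uniformly over each of these two families. Taking $\delta=1/T$ gives the following bound.

**Corollary 3.** *For every $P>0$, against any adversary, $\mathrm{Full}(P/(AT))$ has per-action regret $O(P+AT\ln T/P)$ and ordering regret $O(P+AKT\ln T/P)$.*

### 3.2 Subsampling the Arms

Algorithm 1 improves on Corollary 3 when the adversary is oblivious. Given $P$, put $r=A-1$, $V=F_A(P)$, $L=\lceil\log_2T\rceil$ and
$$\lambda_j=\frac{2^jP}T,\qquad J=\min\{j\ge0:\lambda_j\ge K/V\},$$
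$$s_j=\lceil C_0L^3\lambda_jV\rceil,\qquad\theta=3A\big(1+\ln(T(4K)^r)\big),$$
where $C_0$ is a sufficiently large constant depending on $A$.

**Signatures.** An arm is *heavy* in round $t$ if it is active in more than $P/\lambda_J$ of the rounds $1,\dots,t$. Otherwise it is *light*. The *signature* $e_t\in[K]^r$ lists the first $r$ light arms of $\mathbb A_t$ in increasing order, padded with 1s if there are fewer. If $\mathbb A_t$ contains a heavy arm, then all its light arms appear in $e_t$.

**Samples.** Let $\mathcal D=\{2^{-h}:h=0,\dots,\lceil\log_2K\rceil\}$ and $Q=|\mathcal D|^r$. For $i\in[r]$ and $\nu\in\mathcal D$, form $U_{i,\nu}$ by including each arm with probability $\nu$. All these choices are independent and made before round 1. For $\rho\in\mathcal D^r$, write $U_\rho=\prod_iU_{i,\rho_i}$ and $|\rho|=\prod_i\rho_i$. Define
$$\omega_t=\sum_{\rho\in\mathcal D^r}\frac{\mathbf 1\{e_t\in U_\rho\}}{|\rho|},\qquad\Omega_a(t)=\sum_{\tau\le t:\,a\in\mathbb A_\tau}\omega_\tau.$$

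**Instances.** We use three kinds of instances of the algorithm in Section 3.1.

- *Top* is $\mathrm{Full}(\lambda_J)$.
- *Base* has rate $1/\sqrt T$ and the uniform prior on arm experts. It supplies a proposal $b_t$.
- For $0\le j<J$ and $\rho\in\mathcal D^r$, the *experiment* $x=(j,\rho)$ has rate $\eta_x=\lambda_j/|\rho|$.

An experiment spreads half of its prior uniformly over each of two families.

- A *challenger* is given by a box $W$ of width at most $2s_j$ and a list of at most $2As_j$ arms. It is always awake. If $e_t\in W$ and the list contains an active arm, it names the first such arm. Otherwise it names $b_t$.
- A *guard* always names $b_t$. For each arm $a$ and each $\tau\in\{0,\dots,T\}$, one guard is awake when $t>\tau$ and $a$ owns round $t$, as defined next. For each $a$, one more guard is awake when $a$ is active but is not the owner.

**Levels.** Arm $a$ has a counter $\hat G_{a,x}$ for each experiment $x$, initially zero. Its *credit* $B_a(t)\ge0$ is the largest value held by any of its counters before round $t$. A light arm has level $J$. The level of a heavy arm is the largest $j\in\{0,\dots,J\}$ with
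$$\theta\lambda_j\,2^{\lceil\log_2\Omega_a(t)\rceil}\le B_a(t),\tag{1}$$
or 0 if there is no such $j$. The level $j_t$ of round $t$ is the least level of an active arm. The *owner* $o_t$ is the first active arm with that level.

> **Algorithm 1: Subsample and Promote**
>
> For $t=1,\dots,T$:
> 1. Observe $\mathbb A_t$ and compute $e_t$, $j_t$ and $o_t$.
> 2. If $j_t=J$, call Top and go to the next round.
> 3. Independently draw $b_t$ from Base's current distribution, $\rho_t$ uniformly from $\mathcal D^r$, and a fair bit $\xi_t$. Let $x=(j_t,\rho_t)$.
> 4. If $\xi_t=0$, pull $b_t$ and update Base. If $\xi_t=1$ and $e_t\in U_{\rho_t}$, call experiment $x$. Otherwise pull $b_t$ and update no instance.
> 5. If $e_t\in U_{\rho_t}$, add $(1-2\xi_t)\ell_{i_t,t}$ to $\hat G_{o_t,x}$.

**Theorem 4.** *For $\sqrt T\le P\le\sqrt{KT}$, Algorithm 1 has an $(\tilde O(P),\tilde O(F_A(P)))$-guarantee against oblivious adversaries.*

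**Analysis Sketch.** The counters estimate how much the experiments gain over Base. By (1), a heavy arm accepts a higher learning rate only after gaining enough to pay for it. This controls the per-action regret.

For the ordering regret, suppose that some ordering beats Base by $D$ on the rounds with rate $\lambda$. Keeping about $s$ arms in each coordinate retains a fraction $p=(s/K)^r$ of the rounds and an advantage of about $Dp$. Learning an ordering of these arms at rate $\lambda/p$ costs about $sp/\lambda+\lambda T$. With $s\approx\lambda D$, the experiment earns a promotion once $D(\lambda D/K)^r$ exceeds $\lambda T$. At $\lambda=P/T$, this threshold is $D=F_A(P)$.

The advantage may be spread unevenly and may be negative on many signatures. The next lemma covers these cases. For $D:[K]^r\to\mathbb R$, write $D(W)=\sum_{e\in W}D(e)$.

**Lemma 5.** *Fix $D$ with $D([K]^r)>0$ and an integer $s\ge1$. With probability at least $1-re^{-s/4}$, there are $\rho\in\mathcal D^r$ with all $\rho_i\ge\min\{1,s/K\}$ and a box $W\subseteq U_\rho$ of width at most $2s$ such that*
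$$D(W)\ge\frac{|\rho|\,D([K]^r)}{(4+4\ln K)^r}.$$

The levels depend on the samples, so we apply Lemma 5 to all possible level sequences at once. This is affordable because at most $2A\sqrt K$ arms ever become heavy.

**Remark 6.** Like EXP4 over orderings, Algorithm 1 is not computationally efficient. Kanade and Steinke (2014) give evidence that ordering regret is hard to minimize efficiently.

## 4 A MATCHING LOWER BOUND

The next theorem has a free parameter $r$, so that it also applies when $A$ grows with $K$.

**Theorem 7.** *Let $2\le r\le A-1$, $k=A-r$, $K\ge2A$ and $T\ge K^r$. Every $(P,V)$-guarantee against oblivious adversaries satisfies*
$$V\ge\frac{c_r}{(\ln T)^2}\min\{T,V_*\},\qquad V_*=\left(\frac{k^{r-2}(KT)^r}{P^{r-1}}\right)^{1/(r+1)},$$
*where $c_r>0$ depends only on $r$.*

For $r=A-1$ we have $V_*=F_A(P)$, which is at most $K\sqrt T\le T$ when $P\ge\sqrt T$. Remark 1 covers the cases $A=2$ and $K<2A$. Hence Theorem 4 is tight.

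**Corollary 8.** *Fix $A\ge2$, and let $T\ge K^{A-1}$ and $\sqrt T\le P\le\sqrt{KT}$. Against oblivious adversaries, every learner with per-action regret $\tilde O(P)$ has worst-case ordering regret $\tilde\Omega(F_A(P))$. In particular, per-action regret $O(\sqrt{TA\ln K})$ forces ordering regret $\tilde\Omega(K^{1-1/A}\sqrt T)$.*

Conversely, for $A\ge3$, near-optimal ordering regret forces per-action regret $\tilde\Omega(\sqrt{KT})$. The polynomial dependence on $K$ that SB-EXP3 avoids then returns.

**Analysis Sketch.** Take $k=1$. One arm, the *anchor*, is always active. It is joined by a random $r$-tuple consisting of one *candidate* and $r-1$ *gates*. Gates have the same loss as the anchor. In the null environment, the candidate is slightly worse than the anchor, so the per-action guarantee limits how often candidates are pulled.

In the alternative, the arms carry hidden signs. The candidate is better than the anchor exactly when the signs in the tuple multiply to $+1$. An ordering can use the gates to pull the candidate only when all signs are $+1$. The learner, however, faces the following testing problem.

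Let $H$ be a family of $r$-element vertex sets, called edges. A *tester* adaptively queries at most $N$ edges, each at most $\mu$ times, and outputs a bit. Under $\Pr_0$, the answers are independent uniform signs. Under $\Pr_1$, the vertices receive independent uniform signs $z_v$, and each query of $e$ returns a fresh sign with mean $\delta z_e$, where $z_e=\prod_{v\in e}z_v$.

**Lemma 9.** *Let $r,q\ge2$, $\delta\in(0,1)$ and $(N+1)|H|\le2^q$. If $\kappa=5q\delta(\mu N^{r-1})^{1/(2r)}$ is at most $1/2$, then every tester satisfies*
$$|{\Pr}_1(\text{output }1)-{\Pr}_0(\text{output }1)|\le\kappa.$$

**Remark 10.** If $A\ge2r$ and $P\ge\sqrt{AT}$, then
$$V_*=\frac{kKT}P\left(\frac{P^2}{k^3KT}\right)^{1/(r+1)}\ge\frac{AKT}{2P}\,K^{-3/(r+1)}.$$
For large active sets and $T\ge K^r$, the trade-off in Corollary 3 is thus optimal up to logarithms and a factor $K^{3/(r+1)}$. Here $r$ can be any constant.

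## 5 NON-OBLIVIOUS ADVERSARIES

**Theorem 11.** *For all $2\le A\le K\le T$, every $(P,V)$-guarantee against non-oblivious adversaries satisfies $V\ge c\min\{T,KT/P\}$ for a universal $c>0$. This holds even if the active sets are announced in advance.*

As in Marinov and Zimmert (2021), the adversary removes an arm's advantage after a fixed number of pulls. Exploration then cannot pay for itself, and Corollary 3 is optimal for fixed $A$. For $A=2$ and $T\ge K^2$, the best ordering regret compatible with per-action regret $\tilde O(\sqrt T)$ rises from $\tilde\Theta(\sqrt{KT})$ to $\tilde\Theta(K\sqrt T)$.

## 6 CONCLUSION

For every fixed $A$ and $T\ge K^{A-1}$, we found the optimal trade-off between the two standard notions of sleeping regret, up to logarithmic factors. Insisting on near-optimal per-action regret multiplies the ordering regret by $K^{1/2-1/A}$ against oblivious adversaries.

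Two questions remain. Theorem 4 holds for all $T\ge K$, but we do not know whether it is tight when $T<K^{A-1}$. Its logarithmic factor also has degree $O(A)$, so a sharp frontier for growing $A$ needs a finer analysis.

## A PROOFS FOR SECTION 3.1

**Proof of Lemma 2.** The bound is trivial for $\eta>1$, so let $\eta\le1$. Put $\Lambda_u=\ln(3/(\delta\pi_u))$ and write
$$\ell_{i_t,t}-\ell_{u_t,t}=(\bar\ell_t-\tilde\ell_{u_t,t})+(\ell_{i_t,t}-\bar\ell_t)+(\tilde\ell_{u_t,t}-\ell_{u_t,t}).$$
We sum each term over the calls in which $u$ is awake. Let $\mathbb E_t$ condition on everything before the draw.

*First term.* We use $e^y\le1+y+y^2$ for $y\le1$. A call multiplies the total awake weight by at most
$$e^{-\eta^2A}\Big(1+\eta^2\sum_ip_{i,t}\tilde\ell_{i,t}^2\Big).$$
Since $\mathbb E_t\sum_ip_{i,t}\tilde\ell_{i,t}^2\le A$, the total weight is a supermartingale. With probability at least $1-\delta/3$, it ends below $3/\delta$. The first sum is then at most $\Lambda_u/\eta+\eta An_u$ for all $u$.

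*Second term.* The variable $v_t=\ell_{i_t,t}-\bar\ell_t=\eta\ell_{i_t,t}/(p_{i_t,t}+\eta)$ lies in $[0,1]$ and has $\mathbb E_tv_t\le\eta A$. Hence $\mathbb E_te^{v_t}\le e^{2\eta A}$. By Markov's inequality for the resulting exponential supermartingale, the second sum is at most $\Lambda_u+2\eta An_u$, except with probability $\delta\pi_u/3$.

*Third term.* Let $i=u_t$, so that $p_{i,t}>0$, and put $y=\eta\ell_{i,t}/p_{i,t}$. Then
$$\frac{\eta\ell_{i,t}}{p_{i,t}+\eta}\le\frac y{1+y}\le\ln(1+y).$$
Thus $\mathbb E_te^{\eta\tilde\ell_{i,t}}\le1+\eta\ell_{i,t}\le e^{\eta\ell_{i,t}}$. In the same way, the third sum is at most $\Lambda_u/\eta$, except with probability $\delta\pi_u/3$.

A union bound completes the proof. ∎

## B PROOFS FOR SECTION 3.2

### B.1 Proof of Lemma 5

First let $r=1$, and sort the values of $D$ as $y_1\ge\dots\ge y_K$. Choose $k$ maximizing $ky_k$. Since $y_i\le ky_k/i$ for all $i$,
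$$0<\sum_iy_i\le(1+\ln K)\,ky_k.$$

If $k\le2s$, take $\rho=1$ and let $W$ consist of the $k$ largest entries. Otherwise take $\rho\in\mathcal D$ with $2s\le\rho k<4s$. By Chernoff's bound, at least $s$ of the $k$ largest entries are sampled, except with probability $e^{-s/4}$. Let $W$ consist of $s$ of them. In both cases $D(W)\ge\rho ky_k/4$, as required.

For general $r$, treat the coordinates in turn. At coordinate $i$, apply the case $r=1$ to
$$v\mapsto D\big(W_1\times\dots\times W_{i-1}\times\{v\}\times[K]^{r-i}\big).$$
This function is independent of the samples $U_{i,\cdot}$, and it has positive sum if the earlier steps succeeded. Multiply the $r$ bounds and add the failure probabilities. ∎

### B.2 Concentration

The definition of $V$ and the range of $P$ give
$$\sqrt{KT}\le V\le\frac{KT}P,\qquad\lambda_0V\ge\sqrt K,\qquad\lambda_0T\Big(\frac K{\lambda_0V}\Big)^r=V.\tag{2}$$
In particular $K/V\le\lambda_J\le2K/V$. The number $m$ of arms that ever become heavy therefore satisfies
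$$m\le AT\lambda_J/P\le2A\sqrt K.$$
These arms and all signatures are fixed by the adversary. Hence $\mathbb E\,\omega_t=Q$, and $1\le\omega_t\le(4K)^r$ always. Put $\Omega_*=\sum_t\omega_t$ and $n(W)=|\{t:e_t\in W\}|$. Note that $J,Q,\theta\lesssim1$.

Fix an ordering $\sigma$. On rounds with $j_t<J$, define
$$g_t=\ell_{b_t,t}-\ell_{i_t,t},\qquad d_t=\ell_{b_t,t}-\ell_{\sigma(\mathbb A_t),t}.$$
The gain $g_t$ is zero unless an experiment is called. Let $G_{a,x}(\tau)$ be the sum of $g_t$ over the calls of $x$ up to round $\tau$ that are owned by $a$. Let $\hat G_{a,x}(\tau)$ be the counter after round $\tau$. Finally, set
$$G_x=\sum_aG_{a,x}(T),\qquad D_j(W)=\sum_{t:\,j_t=j,\ e_t\in W}d_t.$$

The following four statements hold together with probability $1-\tilde O(1/T)$.

**(E1)** *The bound of Lemma 2 with $\delta=1/T$ holds for Top and for every experiment.* This is a union bound over $JQ+1$ instances.

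**(E2)** *For all $a,x,\tau$, we have $|\hat G_{a,x}(\tau)-G_{a,x}(\tau)|\lesssim\sqrt T$ and $|\sum_a\hat G_{a,x}(T)-G_x|\lesssim\sqrt T$.*

When a counter is updated, its increment minus $g_t$ equals $(1-2\xi_t)\ell_{b_t,t}$. The bit $\xi_t$ is independent of $b_t$, $\rho_t$ and the past. Azuma's inequality and a union bound give the claim.

**(E3)** *For every $x=(j,\rho)$ and every box $W$ of width at most $2s_j$,*
$$\Big|\frac{D_j(W)}{2Q}-\sum_{t:\,j_t=j,\ e_t\in W}d_t\mathbf 1\{\rho_t=\rho,\ \xi_t=1\}\Big|\lesssim\sqrt{s_j\,n(W)}.$$

For fixed $W$, the difference is a sum of $n(W)$ martingale differences bounded by 1. Apply Azuma's inequality and a union bound over the at most $(K+1)^{2rs_j}$ boxes.

**(E4)** *For every $j<J$ with $D_j([K]^r)>0$, the conclusion of Lemma 5 holds for $D_j$ and $s_j$.*

Credits never decrease. An arm's level can therefore fall only when the arm becomes heavy or when $\lceil\log_2\Omega_a(t)\rceil$ increases. It follows that the level changes $O(L^2)$ times, with constants depending on $A$. Only $m$ arms ever leave level $J$. So $(j_t)_{t\le T}$ belongs to a fixed family of $\exp(O(\sqrt KL^3))$ sequences.

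Generate each $b_t$ from its own independent random seed, and condition on these seeds and on all $\xi_t$. Each sequence in the family then determines a run of Base, and hence arrays $D_j$, without reference to the samples. For the realized sequence, these are the true arrays. Apply Lemma 5 to all these arrays. Since $s_j\ge C_0\sqrt KL^3$, the total failure probability is at most $1/T$ when $C_0$ is large.

### B.3 Proof of Theorem 4

**Per-action regret.** Fix an arm $a$ and let $S_a$ be its set of active rounds. Write $R(a)=Y_1+Y_2$, where
$$Y_1=\sum_{t\in S_a:\,j_t<J}(\ell_{b_t,t}-\ell_{a,t}),\qquad Y_2=\sum_{t\in S_a:\,j_t=J}(\ell_{i_t,t}-\ell_{a,t})-\sum_{t\in S_a:\,j_t<J}g_t.$$
Since $\xi_t$ is independent of $b_t$ and the past, $\mathbb EY_1$ is twice the expected regret of Base against $a$ on its own calls. Lemma 2 gives $\mathbb EY_1\lesssim\sqrt T$.

Now assume (E1) and (E2). Let $B=B_a(T+1)$ be the final credit, attained as $\hat G_{a,x^*}(\tau^*)$. (If $J=0$, there are no experiments and $B=0$.) The calls of $x^*$ owned by $a$ up to round $\tau^*$ have total gain at least $B-\tilde O(\sqrt T)$. For each experiment, its remaining calls in $S_a$ are partitioned by the awake sets of two guards.

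Apply (E1) to these guards and to the arm expert $a$ of Top. Each has prior at least $1/\mathrm{poly}(T)$. An instance among these that is called in round $t$ has a rate between $\lambda_0$ and $\lambda_{j_t}\omega_t$. Since $1/\lambda_0\le P$,
$$Y_2\le-B+\tilde O(P)+3A\sum_{t\in S_a}\lambda_{j_t}\omega_t.$$

While $a$ is heavy and active, (1) gives $\lambda_{j_t}\le\lambda_0+B/(\theta\,\Omega_a(t))$. Moreover,
$$\sum_{t\in S_a}\frac{\omega_t}{\Omega_a(t)}\le1+\ln(T(4K)^r)=\frac\theta{3A}.$$
The terms in $B$ cancel, leaving
$$Y_2\le\tilde O(P)+3A\lambda_0\Omega_*+3A\lambda_J\sum_{t\in S_a:\ a\text{ light}}\omega_t.$$
The last sum runs over a fixed set of at most $P/\lambda_J$ rounds. The right-hand side is therefore non-negative with expectation at most $\tilde O(P)+6AQP$. The failure event contributes $\tilde O(1)$, because $Y_2\le T$. Thus $\mathbb E[R(a)]\lesssim P$.

**Ordering regret.** Assume (E1)–(E4). By (E1) and (2), the rounds at level $J$ contribute $\tilde O(K/\lambda_J+\lambda_JT)=\tilde O(V)$ to $R(\sigma)$. The rounds at a level $j<J$ contribute
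$$D_j([K]^r)-\sum_\rho G_{(j,\rho)}.\tag{3}$$
We bound (3) in three steps.

*Step 1: an experiment captures the advantage on each sampled box.* Let $x=(j,\rho)$, and let $W\subseteq U_\rho$ be a box of width at most $2s_j$. List, in the order $\sigma$, the arms of $W_1\cup\dots\cup W_r$ and all arms that ever become heavy. For $C_0\ge A$, this list has length at most $2rs_j+m\le2As_j$.

Every round below level $J$ has an active heavy arm. So if $e_t\in W$, the list contains all of $\mathbb A_t$, and the corresponding challenger names $\sigma(\mathbb A_t)$. By (E1),
$$\sum_{t\text{ a call of }x,\ e_t\in W}d_t-G_x\lesssim\frac{s_j}{\eta_x}+\eta_xn(U_\rho).$$
The right-hand side is at least $\sqrt{s_jn(W)}$. Also $s_j/\eta_x\lesssim|\rho|V$ and $\eta_xn(U_\rho)\le\lambda_j\Omega_*$. Hence (E3) gives
$$\frac{D_j(W)}{2Q}-G_x\lesssim|\rho|V+\lambda_j\Omega_*.\tag{4}$$

*Step 2: promotions limit the gain.* Consider the last round $t$ in which $\hat G_{a,x}$ is updated. In that round $a$ is heavy and has level $j<J$, so (1) fails for $j+1$. Therefore $B_a(t)<4\theta\lambda_j\Omega_a(t)$, and
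$$\hat G_{a,x}(T)\le4\theta\lambda_j\Omega_a(T)+1.$$
Sum over the at most $m$ owners and apply (E2). Since $\sum_a\Omega_a(T)\le A\Omega_*$ and $\lambda_j\Omega_*\ge P\ge\sqrt T\ge\sqrt K$, we get
$$G_x\lesssim\lambda_j\Omega_*.\tag{5}$$

*Step 3: a sampled box controls the total advantage.* Suppose that $D_j([K]^r)>0$, and take $\rho$ and $W$ from (E4). Since $\lambda_jV\le\min\{s_j,K\}$, we have $|\rho|\ge(\lambda_jV/K)^r$. By (4) and (5),
$$D_j([K]^r)\lesssim\frac{D_j(W)}{|\rho|}\lesssim V+\lambda_j\Omega_*\Big(\frac K{\lambda_jV}\Big)^r\le V+\frac{V\Omega_*}T.$$
The last step uses $\lambda_j^{1-r}\le\lambda_0^{1-r}$ and (2).

For every $\rho$, inequality (4) with $W=\emptyset$ gives $-G_{(j,\rho)}\lesssim V+V\Omega_*/T$, because $\lambda_j\le K/V\le V/T$. Summing (3) over $j$ now yields $R(\sigma)\lesssim V(1+\Omega_*/T)$. Finally, $\mathbb E\,\Omega_*=QT$, and the failure event contributes $\tilde O(1)$. Thus $\mathbb E[R(\sigma)]\lesssim V$. ∎

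## C PROOFS FOR SECTION 4

We use two classical inequalities.

- **Fact 1** (Burkholder, 1988, combined with Doob's inequality). If $M$ is a martingale with $M_0=0$ and $q\ge2$, then
$$\big\|\max_t|M_t|\big\|_q\le q\,\Big\|\big(\textstyle\sum_t(M_t-M_{t-1})^2\big)^{1/2}\Big\|_q.$$
- **Fact 2** (hypercontractivity; O'Donnell, 2014, Chapter 9). If $f$ is a polynomial of degree at most $r$ in independent uniform signs and $d\ge2$, then $\|f\|_d\le(d-1)^{r/2}\|f\|_2$.

### C.1 Proof of Lemma 9

By conditioning on its coins, we may assume that the tester is deterministic. Let $e_t$ and $y_t$ be its $t$-th query and answer, and let $\oplus$ denote symmetric difference. For a vertex set $B$ and $d\ge0$, let $\mathcal S_{B,d}(t)$ be the family of $d$-element sets $S\subseteq[t]$ with $\bigoplus_{\tau\in S}e_\tau=B$. Define
$$X_{B,d}(t)=\sum_{S\in\mathcal S_{B,d}(t)}\prod_{\tau\in S}y_\tau,\qquad C_{B,d}(t)=|\mathcal S_{B,d}(t)|,$$
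$$Z_{B,d}=\max_{0\le t\le N}\frac{|X_{B,d}(t)|}{\sqrt{C_{B,d}(t)}}.$$
Here $0/0=0$, and both processes are frozen once the tester stops.

**Lemma 12.** *Under $\Pr_0$, we have $\|Z_{B,d}\|_q\le(3q)^d$ for all $B$ and $d$.*

*Proof.* We use induction on $d$. The case $d=0$ is immediate. For $d\ge1$, each query gives
$$X_{B,d}(t)-X_{B,d}(t-1)=y_t\,X_{B\oplus e_t,d-1}(t-1),$$
$$C_{B,d}(t)-C_{B,d}(t-1)=C_{B\oplus e_t,d-1}(t-1).$$
Thus $C_{B,d}(t)$ is non-decreasing and is determined before $y_t$ is drawn. It is also an integer not exceeding $2^N$.

Let $Z'=\max_{e\in H}Z_{B\oplus e,d-1}$. By the induction hypothesis,
$$\|Z'\|_q\le|H|^{1/q}(3q)^{d-1}.$$
For $i=0,\dots,N$, let $M^i$ be the martingale that keeps only those increments of $X_{B,d}$ made at times with $C_{B,d}(t)\le2^i$. Each squared increment of $X_{B,d}$ is at most $Z'^2$ times the increment of $C_{B,d}$. So the squared increments of $M^i$ sum to at most $2^iZ'^2$, and Fact 1 gives
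$$\big\|2^{-i/2}\max_t|M^i_t|\big\|_q\le q\|Z'\|_q.$$

If $2^{i-1}<C_{B,d}(t)\le2^i$, then $X_{B,d}(t)=M^i_t$. Hence $Z_{B,d}\le\sqrt2\max_i2^{-i/2}\max_t|M^i_t|$, and
$$\|Z_{B,d}\|_q\le\sqrt2\,q\,\big((N+1)|H|\big)^{1/q}(3q)^{d-1}\le(3q)^d.\qquad∎$$

**Lemma 13.** *On every run of the tester, $C_{\emptyset,d}(N)\le\big(e\,(\mu N^{r-1})^{1/r}\big)^d$ for all $d\ge1$.*

*Proof.* Fix the run. Let $n_e$ be the number of queries of $e$, and put $f(z)=\sum_en_ez_e$ for fresh uniform signs $z$. Then $\mathbb Ef^d$ counts the ordered $d$-tuples of queries with empty symmetric difference. Hence $d!\,C_{\emptyset,d}(N)\le\|f\|_d^d$.

We have $|f|\le N$ and $\|f\|_2^2=\sum_en_e^2\le\mu N$. By Fact 2, or by $\|f\|_1\le\|f\|_2$ when $d=1$,
$$\|f\|_d\le\min\big\{N,\ d^{r/2}\sqrt{\mu N}\big\}\le N^{1-2/r}\big(d^{r/2}\sqrt{\mu N}\big)^{2/r}=d\,(\mu N^{r-1})^{1/r}.$$
The second inequality uses $r\ge2$. The claim follows from $d!\ge(d/e)^d$. ∎

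The likelihood ratio of a transcript under $\Pr_1$ and $\Pr_0$ is
$$\mathbb E_z\prod_t(1+\delta y_tz_{e_t})=1+\sum_{d\ge1}\delta^dX_{\emptyset,d}(N).$$
Lemmas 12 and 13, together with $3\sqrt e\le5$, give $\delta^d\,\mathbb E_0|X_{\emptyset,d}(N)|\le\kappa^d$. The total variation distance is therefore at most $\frac12\sum_{d\ge1}\kappa^d\le\kappa$. ∎

### C.2 Proof of Theorem 7

**The arms.** Take $r$ disjoint vertex classes. The first has $\lfloor K/(2k)\rfloor$ vertices, and each of the others has $\lfloor K/(2r)\rfloor$. Let $H$ consist of all sets with one vertex from each class. Then
$$\frac{K^r}{k(4r)^r}\le|H|\le K^r\le T.$$
Each vertex $v$ of the first class gives $k$ candidate arms $(v,1),\dots,(v,k)$, where the second index is the candidate's *type*. Every other vertex gives one gate arm. With the anchor, this uses at most $1+K/2+(r-1)K/(2r)\le K$ arms.

In each round, an edge is drawn independently and uniformly from $H$. The active arms are the anchor and the $k$ candidates and $r-1$ gates of that edge, which makes $A$ arms in total.

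**The parameters.** For a small constant $c\in(0,1]$ depending on $r$, set
$$q=2\log_2T,\qquad\varepsilon=2^{-r-3},\qquad\delta=\frac{c\min\{T,V_*\}}{q^2T},$$
$$N=\Big\lfloor\frac{4P}{k\delta\varepsilon}\Big\rfloor,\qquad\mu=\frac{6qT}{|H|}.$$
It suffices to prove $V=\Omega(\varepsilon\delta T)$.

Suppose first that $N>\varepsilon T$. Then $\delta T\le4P/(k\varepsilon^2)$. Since also $\delta T\le V_*$,
$$(\delta T)^{2r}\le V_*^{r+1}\Big(\frac{4P}{k\varepsilon^2}\Big)^{r-1}\le\Big(\frac{4KT}{\varepsilon^2}\Big)^r.$$
So $\varepsilon\delta T\le2\sqrt{KT}$, and Remark 1 finishes this case.

From now on let $N\le\varepsilon T$, which gives $(N+1)|H|\le T^2=2^q$. For a constant $C_r$, the quantity $\kappa$ of Lemma 9 satisfies
$$\kappa^{2r}\le C_r\,q^{2r+1}\delta^{r+1}\frac{TP^{r-1}}{k^{r-2}K^r}=C_r\,q^{2r+1}\Big(\frac{\delta T}{V_*}\Big)^{r+1}\le C_rc^{r+1}.$$
Choose $c$ so that $\kappa\le\varepsilon$.

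**The null environment.** The anchor and the gates have loss $1/2-\delta/4$. Candidates have independent Bernoulli losses with mean $1/2$. Each pull of a candidate adds $\delta/4$ to the expected regret against the anchor, so there are at most $4P/\delta$ such pulls in expectation.

Fix a type $i^*$ whose number of pulls $N^*$ has $\mathbb E_0N^*\le4P/(k\delta)$. By Markov's inequality, $\Pr_0(N^*>N)\le\varepsilon$.

**The alternative.** Give the vertices independent uniform signs $z_v$. When the edge is $e$, its candidate of type $i^*$ has a Bernoulli loss with mean $1/2-\delta z_e/2$. All other losses are as before. For each fixed $z$ the rounds are i.i.d., so the adversary is oblivious.

Let $\sigma_z$ rank first the gates with sign $-1$, then the candidates $(v,i^*)$ with $z_v=+1$, then the anchor, and then the other arms. It pulls a candidate exactly when all $r$ signs of the edge are $+1$. In that case it gains $\delta/4$ over the anchor in expectation, and otherwise it matches the anchor. Averaged over $z$, its total gain is
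$$2^{-r}\delta T/4=2\varepsilon\delta T.$$

**The learner's gain.** We build a tester that simulates the learner, drawing the edges and the other losses itself. When the learner pulls a candidate of type $i^*$, the tester queries the current edge and converts the answer $y$ into the loss $(1-y)/2$. If this query would exceed the limit $N$ or $\mu$, the tester instead stops and outputs 1. If all rounds finish, it outputs 0.

The number of appearances of an edge is binomial with mean at most $\mu/6$. By Chernoff's bound, some edge appears more than $\mu$ times with probability at most $|H|2^{-\mu}\le T^{-11}\le\varepsilon$. Thus the tester outputs 1 with probability at most $2\varepsilon$ under the null. By Lemma 9, it does so with probability at most $3\varepsilon$ under the alternative. It follows that
$$\mathbb E_1N^*\le N+3\varepsilon T\le4\varepsilon T.$$

Only pulls of type $i^*$ gain over the anchor, and each gains at most $\delta/4$ in expectation. The learner's expected gain is therefore at most $\varepsilon\delta T$. Averaging the guarantee over $z$ gives
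$$V\ge\mathbb E_1[R(\sigma_z)]\ge\varepsilon\delta T.\qquad∎$$

## D PROOFS FOR SECTION 5

**Proof of Theorem 11.** Put
$$n=K-1,\qquad h=\lfloor T/n\rfloor,\qquad\Delta=\min\{10^{-2},10^{-6}n/P\},\qquad N=\lfloor10^{-4}\Delta^{-2}\rfloor.$$
We show that $V=\Omega(\Delta T)$. Note that $nh\ge T/2$. If $N>h/2$, then $\Delta T\le\sqrt{KT}$ and Remark 1 applies. So assume $N\le h/2$.

An anchor with loss $1/2$ is always active. Each of the other $n$ arms is active during its own block of $h$ rounds. Independently and with equal probabilities, each of these arms is *good* or *bad*. Its losses are Bernoulli with mean $1/2-\Delta$ if it is good and $1/2+3\Delta$ if it is bad. After $N$ pulls the arm is switched off, meaning that its loss becomes $1/2$.

Let $N_v\le N$ count the pulls of $v$ before it is switched off. Let $\mathbb E_v^+$ and $\mathbb E_v^-$ condition on $v$ being good and bad. The two Bernoulli laws have KL divergence at most $65\Delta^2$. By Pinsker's inequality, their $N$-fold products are within total variation distance $1/12$. Hence $\mathbb E_v^-N_v\ge\mathbb E_v^+N_v-N/12$. The guarantee against the anchor gives
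$$P\ge\frac\Delta2\sum_v\big(3\,\mathbb E_v^-N_v-\mathbb E_v^+N_v\big)\ge\Delta\sum_v\big(\mathbb E_v^+N_v-N/8\big).$$
Since $P/\Delta\le nN/8$, we obtain $\sum_v\mathbb E_v^+N_v\le nN/4$. Therefore
$$\sum_v\Pr(v\text{ is good and }N_v<N)\ge3n/8.$$

Let $\sigma$ rank the good arms above the anchor and the bad arms below it. Given which arms are good, every round has non-negative conditional expected regret against $\sigma$. That regret equals $\Delta$ when the learner pulls the anchor while a good arm is active and not switched off. A good arm with $N_v<N$ accounts for at least $h/2$ such rounds. Averaging over the choice of good arms,
$$V\ge\Delta\cdot\frac h2\cdot\frac{3n}8\ge\frac{3\Delta T}{32}.\qquad∎$$
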